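# SEMIPARAMETRIC EFFICIENCY WHEN MISSINGNESS DEPENDS ON OTHER RECORDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The efficient score formula of Robins, Rotnitzky and Zhao (1994), as presented by Yu and Nan (2006), assumes that records lose their values independently and that the probability of a complete record is bounded away from zero. We remove both assumptions. Suppose the full data are i.i.d. and the data matrix as a whole is missing at random, with arbitrary patterns and not necessarily by a sequential rule. At every sample size, the efficient score is then a sum of one-record efficient scores computed at an averaged mechanism. Any weak limit of the averaged mechanisms gives a variance bound for regular estimators. If this limit is unchanged by local alternatives and has nonsingular information, it also gives a local minimax bound for symmetric convex losses. That bound extends to all bowl-shaped losses in dimensions one and two, and can fail in higher dimensions.

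We then study attainability for the mean of a bounded outcome with a $k$-dimensional surrogate. We assume positivity, stable sampling fractions, a surrogate density bounded away from zero and infinity, and regression smoothness above $k/2$. Let $\varepsilon_n$ bound the effect of one outcome on the log probability of the missingness pattern. The information bound is attainable under all such mechanisms if and only if $\varepsilon_n=O(n^{-1/2})$. Otherwise root-$n$ consistency can be impossible, even if the mechanism is known, the regression function is infinitely differentiable, and the missing fraction tends to zero.

*Key words and phrases:* Dependent sampling, efficient score, local asymptotic minimax, missing at random, projection, surrogate outcome, tangent space.

## 1. Introduction

Efficiency calculations for semiparametric models with data missing at random (MAR) rest on the work of Robins, Rotnitzky and Zhao (1994) (hereafter RRZ). Yu and Nan (2006) (hereafter YN) organized that work around score projection. Their main result, Theorem 3.1, obtains the efficient score for the observed data from that for the full data under arbitrary missingness patterns. It requires independent observed records and a positive lower bound on the probability of a complete record. Recent work on nonmonotone patterns, such as Berrett (2024) and Xu, Testa, Lei and Roeder (2025), retains independence.

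The definition of MAR in Rubin (1976) concerns the entire data matrix, so what is seen of one subject may affect what is recorded for another. Several special cases have been studied.

- Armstrong (2022) expanded the likelihood for assignments that depend on all covariates and on earlier outcomes. His bounds apply when the observed information converges, or is asymptotically dominated by a constant matrix.
- Building on van der Laan (2008), Zhang and van der Laan (2025) proved a convolution theorem at the average design of a stable sequential experiment. Shen et al. (2026) found the canonical gradient at the averaged design of a linear bandit, and weakened the stability condition.
- Li and Simchi-Levi (2026) gave average-propensity bounds for sequential experiments, and Chiba and Morikawa (2026) treated non-informative survey designs.

The idea of averaging the design comes from this literature. In the designs it covers, a record is selected either without reference to outcomes or on the basis of earlier outcomes. A MAR mechanism need not have this structure (Robins and Gill (1997)), and in general there is no time order to support a martingale argument.

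Our first purpose is to extend the main theorem of YN to every MAR mechanism on the data matrix, and to establish in what sense the resulting information is a bound. Our second is to show that the extension behaves differently from the classical theory in one important respect. Under independent sampling with known probabilities bounded away from zero, inverse probability weighting estimates a mean at the root-$n$ rate without any smoothness (Robins and Ritov (1997)). We construct known MAR mechanisms, satisfying a strong form of positivity, under which no estimator does so even for infinitely smooth regression functions. We also find the exact order of dependence at which this begins.

Section 2 describes the models. In Section 3, Theorem 3.1 gives the efficient score, Theorem 3.2 the variance bound, and Theorem 3.3 the minimax bound. These results cover general semiparametric models and arbitrary patterns. Section 4 treats attainability, for the mean of a bounded outcome with an always observed surrogate. The construction behind the impossibility result is in the Appendix.

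## 2. Missing Data Models

We give the general model first, and then the example used in Section 4.

### 2.1. A general model

The full data $X_1,\dots,X_n$ are i.i.d. vectors in $\mathbb R^m$ with law $Q$ in a model $\mathcal Q=\{Q_{\theta,\eta}\}$. Here $\theta\in\mathbb R^d$ is of interest and $\eta$ is a nuisance parameter. Let $R_i\in\{0,1\}^m$ indicate the observed coordinates of $X_i$, and write $O_i=(R_i,X_{i(R_i)})$. Bold letters $\boldsymbol X,\boldsymbol R,\boldsymbol O$ refer to the whole sample.

A *mechanism* is a Markov kernel $\pi_n(\boldsymbol r,\boldsymbol x)=P(\boldsymbol R=\boldsymbol r\mid\boldsymbol X=\boldsymbol x)$, free of $(\theta,\eta)$, such that
$$\pi_n(\boldsymbol r,\boldsymbol x)\ \text{ depends on }\boldsymbol x\text{ only through }\boldsymbol x_{(\boldsymbol r)}. \tag{2.1}$$
Seaman, Galati, Jackson and Carlin (2013) call this everywhere MAR. The setting of YN is the case $\pi_n(\boldsymbol r,\boldsymbol x)=\prod_i\pi(r_i,x_i)$ with $\pi(\mathbf 1_m,\cdot)\ge\sigma>0$.

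For a mechanism that is not sequential, take three binary records. Reveal all of them if they agree, and otherwise reveal one of the two discordant pairs at random. This satisfies (2.1). A sequential rule that had seen two equal values would have to open the third, and would sometimes reveal three values that do not all agree.

Define the *average mechanism*
$$\bar\pi_n(r,x)=\frac1n\sum_{i=1}^nP(R_i=r\mid X_i=x), \tag{2.2}$$
where the other records are integrated out under $Q$. By (2.1), it depends on $x$ only through $x_{(r)}$, so it is a mechanism for one record. Unless stated otherwise, it is computed at the true $Q$ and then held fixed. For a one-record mechanism $\pi$, let $P_\pi$ be the law of one observed record under $(Q,\pi)$, with expectation $E_\pi$.

We say that $\bar\pi_n\to\pi$ *weakly* if $\int\bar\pi_n(r,\cdot)f\,dQ\to\int\pi(r,\cdot)f\,dQ$ for all $r$ and all $f\in L_1(Q)$. By weak-star compactness, every sequence has a weakly convergent subsequence. The limit has the properties of a mechanism $Q$-almost everywhere, which suffices below.

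### 2.2. An example: a mean with a surrogate outcome

Let $X=(S,Y)$, where the surrogate $S\in[0,1]^k$ is always observed and the outcome $Y\in[-1,1]$ is observed when $R=1$. The model is nonparametric and $\theta=E(Y)$. This is the surrogate outcome regression of YN with an intercept only. Write $\mu(s)=E(Y\mid S=s)$.

Three conditions on the mechanisms are used, in Section 4 only.

**(C1) Positivity.** For some $\gamma<1$ and all $i$, $P(R_i=0\mid\boldsymbol X,\,R_j,\,j\ne i)\le\gamma$.

**(C2) Feedback at most $\varepsilon_n$.** If $\boldsymbol x$ and $\boldsymbol x'$ differ only in one outcome, then $\pi_n(\boldsymbol r,\boldsymbol x)\le e^{\varepsilon_n}\pi_n(\boldsymbol r,\boldsymbol x')$ for all $\boldsymbol r$.

**(C3) Stability.** There is a measurable function $\pi(s)\in[1-\gamma,1]$ such that, for every sequence of partitions of $[0,1]^k$ into $o(n)$ congruent cubes $D$,
$$\frac1n\sum_D\Big|\sum_{i:\,S_i\in D}\{R_i-\pi(S_i)\}\Big|\to0\quad\text{in probability}.$$

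Independent sampling with probability $\pi(S_i)\ge1-\gamma$ satisfies all three, with $\varepsilon_n=0$. Condition (C2) has the form of differential privacy (Dwork, McSherry, Nissim and Smith (2006)), and it places no restriction on dependence through the surrogates. If (C1) holds with $\gamma_n\to0$, then (C3) holds with $\pi\equiv1$.

## 3. Main Results

Let $\dot l^0_\theta$ be the full data score for $\theta$, and let $\dot{\mathcal Q}_\eta\subset L_2^0(Q)$ be the closed linear nuisance tangent space. The full data efficient score is $l_\theta^{*0}=\mathbf\Pi(\dot l_\theta^0\mid\dot{\mathcal Q}_\eta^\perp)$, where $\mathbf\Pi$ denotes projection. Operators act on vectors componentwise.

For Theorems 3.2 and 3.3 we make the usual assumption that this tangent space is realized. That is, for each $a$ in a dense subset of $\dot{\mathcal Q}_\eta^d$, there is a measurable family $Q_t=Q_{\theta+t,\eta(t)}$ with $Q_0=Q$ that is differentiable in quadratic mean at $t=0$, with score $\dot l_\theta^0-a$. We call these families *submodels*.

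**Definition 3.1.**

1. For $g\in L_1(Q)$, let $g_r(x)=E_Q\{g(X)\mid X_{(r)}=x_{(r)}\}$ and $\mathbf Ag(r,x_{(r)})=g_r(x)$.
2. For a one-record mechanism $\pi$, let $\mathbf B_\pi g=\sum_r\pi(r,\cdot)g_r$.
3. Let $l^*_\pi$ be the residual of $\mathbf A\dot l^0_\theta$ after projection in $L_2(P_\pi)$ on the closure of $\mathbf A\dot{\mathcal Q}_\eta$, and let $I(\pi)=E_\pi(l^*_\pi l_\pi^{*\mathrm T})$.

The map $\mathbf A$ does not involve the mechanism. The operator $\mathbf B_\pi$ on $L^0_2(Q)$ is $\mathbf A^{\mathrm T}\mathbf A$ in the notation of YN, since $E_Q(f\,\mathbf B_\pi g)=E_\pi(\mathbf Af\,\mathbf Ag)$. The next lemma takes the place of independence.

**Lemma 3.1.** *Under any mechanism the following hold.*

1. *$E\{\prod_if_i(X_i)\mid\boldsymbol O\}=\prod_i\mathbf Af_i(O_i)$ for $f_1,\dots,f_n\in L_1(Q)$.*
2. *$E\sum_if(O_i)=nE_{\bar\pi_n}f$ for $f\in L_1(P_{\bar\pi_n})$.*
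3. *$E\{\sum_i\mathbf Af(O_i)\sum_j\mathbf Ag(O_j)\}=nE_{\bar\pi_n}(\mathbf Af\,\mathbf Ag)$ for $f,g\in L_2^0(Q)$.*

**Proof.** The law of $(\boldsymbol R,\boldsymbol X)$ is $\pi_n(\boldsymbol r,\boldsymbol x)Q^n(d\boldsymbol x)$. By (2.1), the first factor cancels when we condition on $(\boldsymbol r,\boldsymbol x_{(\boldsymbol r)})$. The records are then independent, with their conditional laws under $Q$, which proves the first assertion. The second restates (2.2).

For $i\ne j$, the first assertion gives $E\{\mathbf Af(O_i)\mathbf Ag(O_j)\}=E\{f(X_i)g(X_j)\}=0$. Applying the second to the terms with $i=j$ proves the third. ∎

### 3.1. Arbitrary missingness and arbitrary dependence

**Theorem 3.1.** *Let $\pi_n$ be any mechanism, known or unknown. The efficient score for $\theta$ based on $\boldsymbol O$ is $\sum_{i=1}^nl^*_{\bar\pi_n}(O_i)$, and the efficient information is exactly $nI(\bar\pi_n)$. Moreover,*
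$$l^*_{\bar\pi_n}=\lim_{\lambda\downarrow0}\mathbf A(\mathbf B_{\bar\pi_n}+\lambda)^{-1}h^0_\lambda\quad\text{in }L_2(P_{\bar\pi_n}), \tag{3.1}$$
*where $h^0_\lambda$ is the unique function with components in $\dot{\mathcal Q}_\eta^\perp$ that solves*
$$\mathbf\Pi\big\{(\mathbf B_{\bar\pi_n}+\lambda)^{-1}h_\lambda^0\,\big|\,\dot{\mathcal Q}_\eta^\perp\big\}=l_\theta^{*0}. \tag{3.2}$$
*If $\bar\pi_n(\mathbf 1_m,\cdot)\ge\sigma>0$, one may set $\lambda=0$ and omit the limit.*

With independent records and $\lambda=0$, this is the operator formula in Theorem 3.1 of YN. The reason it survives is that scores for $Q$ are sums over records, and Lemma 3.1 makes the terms of such sums uncorrelated. The penalty that replaces positivity is the standard Tikhonov device.

**Proof.** The score of a statistic is the conditional expectation of the full score (van der Vaart (1998), Lemma 25.34). A full data score $g$ therefore induces the score $\sum_i\mathbf Ag(O_i)$.

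A score $s$ for the mechanism is a function of $\boldsymbol O$ with $E(s\mid\boldsymbol X)=0$. Hence
$$E\Big\{s\sum_i\mathbf Ag(O_i)\Big\}=E\Big\{s\sum_ig(X_i)\Big\}=0,$$
and such scores do not affect the projection.

The map $f\mapsto n^{-1/2}\sum_if(O_i)$ is continuous on $L_2(P_{\bar\pi_n})$ by Lemma 3.1(2). By Lemma 3.1(3), it is an isometry on the closure of $\mathbf AL^0_2(Q)$. It thus carries the projection in Definition 3.1 to the projection that defines the efficient score for $\boldsymbol O$. This proves the first two claims.

Now fix one component, and write $\mathbf B=\mathbf B_{\bar\pi_n}$ and $g_\lambda=(\mathbf B+\lambda)^{-1}h_\lambda^0$. The requirements on $h^0_\lambda$ say that $g_\lambda\in\dot l^0_\theta+\dot{\mathcal Q}_\eta$ and $(\mathbf B+\lambda)g_\lambda\perp\dot{\mathcal Q}_\eta$. These are the normal equations for minimizing the coercive form $\|\mathbf Ag\|^2+\lambda\|g\|^2$ over $\dot l^0_\theta+\dot{\mathcal Q}_\eta$, so they have exactly one solution. For any $g$ in this affine space,
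$$\|\mathbf Ag_\lambda-l^*_{\bar\pi_n}\|^2=\|\mathbf Ag_\lambda\|^2-\|l^*_{\bar\pi_n}\|^2\le\|\mathbf Ag\|^2+\lambda\|g\|^2-\|l^*_{\bar\pi_n}\|^2 .$$
Letting $\lambda\downarrow0$ and then taking the infimum over $g$ gives (3.1). Under positivity, $\|\mathbf Ag\|^2\ge\sigma\|g\|^2$, and the argument applies with $\lambda=0$. ∎

If all records have monotone or two-phase patterns, then so does $\bar\pi_n$. When $\bar\pi_n$ also satisfies positivity, the explicit formulas in Theorems 3.2 and 3.3 of YN apply to it.

### 3.2. The variance bound

The usual convolution theorem needs local asymptotic normality. That may fail here, because the observed information may remain random in the limit. The experiments are nevertheless always locally asymptotically quadratic, in the sense of Le Cam and Yang (2000) but with possibly singular information.

Let $\{Q_t\}$ be any finite-dimensional family that is differentiable in quadratic mean at $Q_0=Q$, with score $g$. Let $P_{n,h}$ be the law of $\boldsymbol O$ under $Q_{h/\sqrt n}$ and $\pi_n$, and put
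$$\Delta_n=n^{-1/2}\sum_i\mathbf Ag(O_i),\qquad J_n=n^{-1}\sum_i\mathbf Ag(O_i)\mathbf Ag(O_i)^{\mathrm T}.$$

**Lemma 3.2.** *For any sequence of mechanisms, $P_{n,h}$ and $P_{n,0}$ are mutually contiguous. Under $P_{n,0}$, the sequence $(\Delta_n,J_n)$ is tight and*
$$\log\frac{dP_{n,h}}{dP_{n,0}}=h^{\mathrm T}\Delta_n-\tfrac12h^{\mathrm T}J_nh+o_p(1). \tag{3.3}$$
*Let $(\Delta,J)$ be a subsequential limit in law, and let $\Lambda_h=\exp(h^{\mathrm T}\Delta-h^{\mathrm T}Jh/2)$. Then $J$ is bounded and $E\Lambda_h=1$. If the average mechanism computed under $Q_{h/\sqrt n}$ converges weakly to $\pi$, then*
$$E(J\Lambda_h)=\mathcal I\equiv E_\pi\{\mathbf Ag(\mathbf Ag)^{\mathrm T}\}. \tag{3.4}$$

**Proof.** The full data laws are mutually contiguous, and passing them through the same kernel preserves this. Tightness follows from $E|\Delta_n|^2=E\operatorname{tr}J_n\le E|g|^2$.

Let $g^{(n)}$ be $g$ truncated at $n^{1/4}$ and centered. The law $(1+n^{-1/2}h^{\mathrm T}g^{(n)})Q$ is at Hellinger distance $o(n^{-1/2})$ from $Q_{h/\sqrt n}$. The two laws of $\boldsymbol O$ therefore differ by $o(1)$ in total variation. By Lemma 3.1(1), the former has likelihood ratio exactly
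$$\prod_i\{1+n^{-1/2}h^{\mathrm T}\mathbf Ag^{(n)}(O_i)\}.$$
Each factor is uniformly $1+O(n^{-1/4})$, so expanding the logarithm gives (3.3) with $g^{(n)}$ in place of $g$. By Lemma 3.1, replacing $g^{(n)}$ by $g$ changes $\Delta_n$ by $o(1)$ in $L_2$ and $J_n$ by $o(1)$ in $L_1$. Contiguity now gives $E\Lambda_h=1$.

Let $J_n^M$ be $J_n$ with the terms having $|\mathbf Ag(O_i)|>M$ deleted, and let $G_M=\sum_r|g_r|^21(|g_r|>M)$. Then
$$\|J_n-J_n^M\|\le n^{-1}\sum_iG_M(X_i)\to E_QG_M$$
in probability under $Q$, and by contiguity under $Q_{h/\sqrt n}$. Taking $M=0$ shows that $J$ is bounded.

Under $P_{n,h}$, the bounded matrix $J_n^M$ has mean tending to $E_\pi\{\mathbf Ag(\mathbf Ag)^{\mathrm T}1(|\mathbf Ag|\le M)\}$, by Lemma 3.1(2). By Le Cam's third lemma, the limit law of $J_n$ under $P_{n,h}$ has mean $E(J\Lambda_h)$. These two matrices differ by at most $E_QG_M$ in norm. Letting $M\to\infty$ gives (3.4). ∎

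An estimator $T_n$ is *regular* with limit $\mathcal L$ if $\sqrt n(T_n-\theta)-h$ converges in law to $\mathcal L$ under $P_{n,h}$, for every submodel and every $h$.

**Theorem 3.2.** *Take any sequence of mechanisms and any weak limit point $\pi$ of $\bar\pi_n$. Suppose $T_n$ is regular and its limit $\mathcal L$ has finite covariance matrix $\Sigma$. Then $I(\pi)$ is nonsingular and $\Sigma\ge I(\pi)^{-1}$. Equality is possible only if $\mathcal L$ is normal.*

The argument is an information inequality in the tradition of Wolfowitz (1947); see also Gushchin (1995).

**Proof.** Fix a submodel. Pass to a subsequence along which $\bar\pi_n\to\pi$ and $(\sqrt n(T_n-\theta),\Delta_n,J_n)$ converges in law to $(T,\Delta,J)$. Regularity and the third lemma give
$$E(e^{iu^{\mathrm T}T}\Lambda_h)=e^{iu^{\mathrm T}h}Ee^{iu^{\mathrm T}T}.$$
Since $J$ is bounded and $E\Lambda_h=1$ for all $h$, the vector $\Delta$ has all exponential moments. We may therefore differentiate at $h=0$ to get
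$$E(\Delta e^{iu^{\mathrm T}T})=iu\,Ee^{iu^{\mathrm T}T}. \tag{3.5}$$
Differentiating $E\Lambda_h=1$ gives $E\Delta=0$ and $E\Delta\Delta^{\mathrm T}=EJ=\mathcal I$. Differentiating (3.5) at $u=0$ gives $E\Delta T^{\mathrm T}=\mathrm{Id}$. Hence $(b^{\mathrm T}c)^2\le(b^{\mathrm T}\mathcal Ib)(c^{\mathrm T}\Sigma c)$ for all vectors $b,c$.

Choose submodels with $\mathbf Ag\to l^*_\pi$ in $L_2(P_\pi)$, so that $\mathcal I\to I(\pi)$. Taking $b=c$ shows that $I(\pi)$ is nonsingular, and taking $b=I(\pi)^{-1}c$ gives the bound.

If $\Sigma=I(\pi)^{-1}$, then $E|\Delta-I(\pi)(T-ET)|^2=\operatorname{tr}\{\mathcal I-I(\pi)\}$, which tends to zero along these submodels. Thus (3.5) holds with $I(\pi)(T-ET)$ in place of $\Delta$. The characteristic function $\chi$ of $T-ET$ then solves $\nabla\chi(u)=-I(\pi)^{-1}u\,\chi(u)$, so $T$ is normal. ∎

### 3.3. The minimax bound

A loss $\ell:\mathbb R^d\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric about zero. Let $\rho(J)=E\ell(J^{-1/2}Z)$, where $Z$ is standard normal.

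**Theorem 3.3.** *Suppose that, for every submodel and every $h$, the average mechanism computed under $Q_{h/\sqrt n}$ converges weakly to the same $\pi$, and that $I(\pi)$ is nonsingular. Let $\ell$ be bowl-shaped. If $d\le2$, or if $\ell$ is convex, then every sequence of estimators satisfies*
$$\sup_{\text{submodels}}\ \lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{|h|\le c}E_{n,h}\,\ell\{\sqrt n(T_n-\theta)-h\}\ \ge\ \rho\{I(\pi)\}. \tag{3.6}$$
*For each $d\ge3$ there are a model and mechanisms satisfying the hypotheses, and a bounded bowl-shaped loss, for which (3.6) fails.*

The observed information need not converge. The issue is thus whether a random amount of information can be worth more than its mean.

**Lemma 3.3.** *Let $J$ be a random symmetric matrix with eigenvalues in a compact subset of $(0,\infty)$, and let $\ell$ be bowl-shaped. If $d\le2$ or $\ell$ is convex, then $E\rho(J)\ge\rho(EJ)$.*

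**Proof.** First let $\ell$ be convex. After a linear change of variables, $EJ=\mathrm{Id}$. The inequality $z^{-1/2}\ge(3-z)/2$ gives $G\equiv EJ^{-1/2}\ge\mathrm{Id}$. So $GZ$ is distributed as $Z$ plus independent centered noise. Two applications of Jensen's inequality give $E\rho(J)\ge E\ell(GZ)\ge E\ell(Z)$.

Now let $d\le2$. By integrating over sublevel sets, it suffices to show that $F(J)=P(J^{-1/2}Z\in\mathcal K)$ is concave for each symmetric convex $\mathcal K$ with nonempty interior. By a change of variables, we need only check the second derivative of $u\mapsto F(\mathrm{Id}+uH)$ at zero, for symmetric $H$.

Let $W$ have the law of $Z$ given $Z\in\mathcal K$, and put $V=\mathrm{Id}-EWW^{\mathrm T}$. We use two published results.

- Conditioning a standard normal vector on a convex set does not increase its covariance matrix (Brascamp and Lieb (1976)). Hence $0\le V\le\mathrm{Id}$.
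- The function $u\mapsto P(Z\in e^{uH}\mathcal K)$ is log-concave (Cordero-Erausquin, Fradelizi and Maurey (2004)). Its second logarithmic derivative at zero gives $\operatorname{Var}(W^{\mathrm T}HW)\le2E|HW|^2$.

Differentiating the normal density, we obtain
$$(\log F)'=\tfrac12\operatorname{tr}(HV),\qquad(\log F)''=-\tfrac12\operatorname{tr}H^2+\tfrac14\operatorname{Var}(W^{\mathrm T}HW)\le-\tfrac12\operatorname{tr}(H^2V).$$
By the Cauchy–Schwarz inequality, $\{\operatorname{tr}(HV)\}^2\le\operatorname{tr}(V)\operatorname{tr}(H^2V)\le d\operatorname{tr}(H^2V)$. Therefore $F''/F\le(d/4-1/2)\operatorname{tr}(H^2V)\le0$. ∎

**Proof of Theorem 3.3.** We use the classical normal prior argument. Fix a submodel, and let $\mathcal R$ be its risk on the left of (3.6). Choose a subsequence along which $(\Delta_n,J_n)$ converges in law and, for every $c$, the limit superior of the maximal risk over $|h|\le c$ is at most $\mathcal R$.

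Let $\phi_\lambda$ be the $N(0,\lambda^{-1}\mathrm{Id})$ density, and let $\rho_M$ correspond to the loss $\ell_M=\min(\ell,M)$. By (3.3) and bounded convergence, for any $b>0$,
$$\mathcal R\ge\limsup_nE_{n,0}\Big[1(|\Delta_n|<b)\int_{|h|\le c}\ell_M\{\sqrt n(T_n-\theta)-h\}\,e^{h^{\mathrm T}\Delta_n-h^{\mathrm T}J_nh/2}\phi_\lambda(h)\,dh\Big].$$
Extending the integral to $\mathbb R^d$ adds at most $M\int_{|h|>c}e^{b|h|}\phi_\lambda(h)\,dh$, which vanishes as $c\to\infty$.

The weight on $h$ is proportional to a normal density with precision $J_n+\lambda\mathrm{Id}$. By Anderson's lemma (van der Vaart (1998), Lemma 8.5), the extended integral is at least the total weight times $\rho_M(J_n+\lambda\mathrm{Id})$. Applying the portmanteau theorem and letting $b,M\to\infty$ gives
$$\mathcal R\ge E\{\Psi\rho(J+\lambda\mathrm{Id})\},\qquad\Psi=\int\Lambda_h\phi_\lambda(h)\,dh .$$
Lemma 3.2 gives $E\Psi=1$ and $E(\Psi J)=\mathcal I$. Hence $\mathcal R\ge\rho(\mathcal I+\lambda\mathrm{Id})$ by Lemma 3.3. Since $\rho$ is lower semicontinuous by Fatou's lemma, letting $\lambda\to0$ and $\mathcal I\to I(\pi)$ proves (3.6).

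For $d\ge3$, take $Q=N(\theta,\mathrm{Id})$ and let one fair coin decide whether everything or nothing is observed. Then $I(\pi)=\mathrm{Id}/2$. For $\ell(z)=1(|z|>u)$, the right side of (3.6) is $1-P(\chi^2_d\le u^2/2)$. Using the sample mean when it is available gives risk at most $1-\frac12P(\chi_d^2\le u^2)$. This is smaller for small $u$, because
$$P(\chi^2_d\le u^2/2)\big/P(\chi^2_d\le u^2)\to2^{-d/2}<1/2\quad\text{as }u\to0.\qquad∎$$

## 4. A Mean with a Surrogate Outcome

We return to Subsection 2.2 and ask when the bound can be attained.

### 4.1. The efficient score function

Here $\dot{\mathcal Q}_\eta^\perp$ is spanned by $Y-\theta$. Let $e=Y-\mu(S)$, and suppose $\pi(S)$ is bounded away from zero. The function $g=\mu(S)-\theta+e/\pi(S)$ satisfies $\mathbf B_\pi g=Y-\theta$. Hence $l^*_\pi=I(\pi)\psi$, where
$$\psi=\mathbf Ag=\mu(S)-\theta+\frac{Re}{\pi(S)},\qquad I(\pi)^{-1}=\operatorname{Var}\mu(S)+E\Big\{\frac{e^2}{\pi(S)}\Big\}. \tag{4.1}$$

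### 4.2. Estimation

Partition $[0,1]^k$ into $K\asymp n/\log^2n$ congruent cubes. In each cube, fit a polynomial of degree less than $\alpha$ to the observed outcomes by least squares, using zero if the fit is not unique. Call the result $\hat\mu$, and set $\hat\theta_n=n^{-1}\sum_i\hat\mu(S_i)$. This estimator does not use the mechanism.

**Theorem 4.1.** *Suppose the density of $S$ is bounded away from zero and infinity, and $\mu$ is Hölder smooth of order $\alpha>k/2$. Suppose (C1)–(C3) hold with $\varepsilon_n=O(n^{-1/2})$. Then $\bar\pi_n\to\pi$ weakly,*
$$\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_i\psi(O_i)+o_p(1), \tag{4.2}$$
*and $\hat\theta_n$ is regular with limit $N\{0,I(\pi)^{-1}\}$.*

The condition $\alpha>k/2$, with no smoothness of $\pi$, is familiar from independent sampling; see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Hirshberg and Wager (2021).

**Proof.** *Step 1: linear form.* Let $N=n/K$, and write $i\in D$ for $S_i\in D$. Let $u_i$ be the vector of monomials in $S_i$ after its cube is rescaled to $[0,1]^k$. Put $G_D=\sum_{i\in D}R_iu_iu_i^{\mathrm T}$.

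Condition (C1) implies $P(R_i=1\mid\boldsymbol X,R_1,\dots,R_{i-1})\ge1-\gamma$. We can therefore construct i.i.d. Bernoulli$(1-\gamma)$ variables $R_i^\circ\le R_i$ that are independent of $\boldsymbol X$. Apply Bernstein's inequality to the cube counts and to the entries of $\sum_{i\in D}R^\circ_iu_iu_i^{\mathrm T}$. With probability at least $1-CKe^{-cN}\to1$, every cube contains at most $CN$ records and has $G_D\ge cN\,\mathrm{Id}$. This event $\mathcal E$ is determined by $(\boldsymbol S,\boldsymbol R)$.

On $\mathcal E$ we have $\hat\theta_n=n^{-1}\sum_iR_iv_iY_i$, where $v_i=u_i^{\mathrm T}G_D^{-1}\sum_{j\in D}u_j$. These weights are bounded and satisfy $\sum_{i\in D}R_iv_iu_i=\sum_{i\in D}u_i$. Taylor approximation of $\mu$ on each cube gives
$$\hat\theta_n-\theta=n^{-1}\sum_i\{\mu(S_i)-\theta+R_iv_ie_i\}+O(K^{-\alpha/k}).$$
The remainder is $o(n^{-1/2})$.

*Step 2: convergence of the weights.* Let $\pi_D$ be the Lebesgue average of $\pi$ over $D$. Since the monomials include the constant,
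$$v_i-1/\pi_D=u_i^{\mathrm T}G_D^{-1}\sum_{j\in D}(1-R_j/\pi_D)u_j.$$
Thus, on $\mathcal E$,
$$\frac1n\sum_i\Big|v_i-\frac1{\pi(S_i)}\Big|\le\frac Cn\sum_D\sum_{i\in D}|\pi(S_i)-\pi_D|+\frac Cn\sum_D\Big|\sum_{i\in D}\{R_i-\pi(S_i)\}u_i\Big|.$$
The first term has mean tending to zero, because cube averages converge in $L_1$. For the second, split each cube into $j^k$ congruent parts. The monomials vary by $O(1/j)$ on each part, so (C3) bounds the term by $C/j+o_p(1)$ for every fixed $j$. The bounded variables $c_i=1_{\mathcal E}R_i\{v_i-1/\pi(S_i)\}$ therefore satisfy $\sum_ic_i^2=o_p(n)$.

*Step 3: feedback.* Given $(\boldsymbol S,\boldsymbol R)$, the outcomes have density proportional to $\pi_n$ with respect to $\prod_iQ(\cdot\mid S_i)$. Condition also on $Y_1,\dots,Y_{i-1}$. By (C2), the density of $Y_i$ with respect to $Q(\cdot\mid S_i)$ is at least $e^{-\varepsilon_n}$. So $e_i$ has conditional mean at most $2\varepsilon_n$ in absolute value, and conditional variance at most one. Separating the conditional means from the martingale differences gives
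$$E\Big(\Big|\sum_ic_ie_i\Big|\ \Big|\ \boldsymbol S,\boldsymbol R\Big)\le(1+2\varepsilon_n\sqrt n)\Big(\sum_ic_i^2\Big)^{1/2}=o_p(\sqrt n).$$
This proves (4.2).

*Step 4: the limit law.* For $f\in L_1(Q)$, we claim that $n^{-1}\sum_iR_if(X_i)\to E\{\pi(S)f(X)\}$ in $L_1$. By truncation, we may take $f$ bounded. The contribution of $f-E(f\mid S)$ vanishes by Lemma 3.1(3). For $E(f\mid S)$, approximate in $L_1$ by a step function on a fixed grid and apply (C3). This proves the claim.

It follows that $\bar\pi_n\to\pi$ weakly, and that $J_n\to\mathcal I$ in probability for any score vector. The identity $E\Lambda_h=1$ in Lemma 3.2 then shows that $\Delta_n$ converges in law to $N(0,\mathcal I)$.

Apply this to the vector $(g,g')$, where $g$ is as in (4.1) and $g'$ is the score of a submodel. The limiting covariance of the two components is $E_\pi(\psi\,\mathbf Ag')=E\{(Y-\theta)g'\}=1$. Regularity follows from (3.3), (4.2) and the third lemma. ∎

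### 4.3. Known mechanisms that prevent root-$n$ estimation

Suppose records are processed in a fixed order, with known sampling probabilities given the observed past. Under (C1), the inverse probability weighted mean is then root-$n$ consistent by a martingale argument, whatever the feedback. For general MAR mechanisms, such knowledge is not enough.

**Theorem 4.2.** *In both statements $S$ is uniform, $Y\in\{-1,1\}$, and estimators may use the mechanism.*

1. *Suppose $\sqrt n\,\varepsilon_n$ is unbounded. There is one sequence of mechanisms, satisfying (C2) and satisfying (C1) with $\gamma_n\to0$, with the following property. For every sequence of estimators $T_n$ there is a fixed $Q$, with $\mu$ infinitely differentiable, under which $\sqrt n(T_n-\theta)$ is not bounded in probability.*

2. *Fix $\gamma\in(0,1)$ and an integer $\beta\ge1$, and let $\kappa=\gamma/\{100(10+\beta)\}$. There is a sequence of mechanisms satisfying (C1) for which*
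$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_QP\big(|T_n-\theta|>n^{-1/2+\kappa}\big)\ge\tfrac12 .$$
*The supremum is over laws for which $\mu$ and its partial derivatives up to order $\beta$ are bounded by one.*

In the first statement (C3) holds with $\pi\equiv1$, so the information bound is the full data variance $\operatorname{Var}(Y)$. Theorems 4.1 and 4.2 together show that $\varepsilon_n=O(n^{-1/2})$ is the exact condition for attaining the bound throughout the class considered, whether or not the mechanism is known.

The idea is as follows. Within a small cube, let $h$ be the local mean in standard error units. The mechanism deletes outcomes so that a weighted sum of the remaining ones lies almost exactly on a lattice. A single lattice would not suffice, because the selection probabilities, which must add to one for every full sample, would have an oscillating total. We use two interlaced lattices, at two deletion rates, whose leading oscillations cancel.

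The unequal rates leave a bias proportional to $\sin\omega h$, where $\omega$ is the lattice frequency. Under a flat prior, the posterior mean of $\sin\omega h$ nearly vanishes on both lattices. The data therefore say too little about the bias to correct it, and it accumulates over many cubes. The next lemma, proved in the Appendix, makes this precise for one cube.

**Lemma 4.1.** *Fix $\gamma\in(0,1)$ and put $\tau=\gamma/8$. For every sufficiently large integer $q$ there are distributions $G_+$ and $G_-$ on $[-q^2,q^2]$ with the following property.*

*Let $\delta\le q^{-8}$, and let $a_1,\dots,a_M$ satisfy $\max_i|a_i|\le\delta$ and $|\sum_ia_i^2-1|\le\delta$. Draw $h$ from $G_\pm$, and then independent $Y_i\in\{-1,1\}$ with means $ha_i$. There is a randomized rule, based only on the $a_i$ and $Y_i$, that produces a label $\nu$ and a pattern $\boldsymbol R$, and there is a statistic $U$ of $(\nu,\boldsymbol O)$, such that:*

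1. *$P(\nu,\boldsymbol r\mid\boldsymbol y)$ depends on $\boldsymbol y$ only through $\boldsymbol y_{(\boldsymbol r)}$, and $P(\boldsymbol r\mid\boldsymbol y)$ satisfies (C1) with $\gamma$ and (C2) with $q^4\delta$;*
2. *$\pm E_\pm(U-h)\ge q^{-1/4-\tau}$ and $E_\pm(U-h)^2\le2$;*
3. *the squared Hellinger distance between the two laws of $(\nu,\boldsymbol O)$ is at most $Cq^{-1/2-3\tau}$, where $C$ depends only on $\gamma$.*

**Proof of Theorem 4.2.** We compare two priors. Fix $\gamma$ and a cube $D_0\subset[0,1]^k$. Let $q$ be large and $n\ge q^{20}$. Split $D_0$ into $K\asymp q^{1/2+5\tau/2}$ congruent cubes $D_j$, so that $K\le q$.

Let $\varphi_j$ be a rescaled copy of a fixed nonnegative smooth bump, supported in the interior of $D_j$, with $\int\varphi_j^2=1$. Then $\sup\varphi_j\le C\sqrt K$ and $\int\varphi_j=cK^{-1/2}$. Toss a fair sign, draw $h_1,\dots,h_K$ independently from the corresponding $G_\pm$, and set
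$$\mu=\mu_0+f,\qquad f=n^{-1/2}\sum_jh_j\varphi_j .$$
Here $\mu_0$ is any fixed function that is bounded by one and vanishes on $D_0$.

Put $\delta=q^2/\sqrt n$, and put $a_i=\varphi_j(S_i)/\sqrt n$ for $S_i\in D_j$. By Chebyshev's inequality, all $K$ arrays satisfy the hypotheses of Lemma 4.1, except on an event of probability at most $CK^2/(n\delta^2)\le Cq^{-2}$. This event is determined by $\boldsymbol S$, and on it we reveal everything.

Otherwise, apply the rule of the lemma independently in each $D_j$, and reveal all outcomes outside $D_0$. For outcomes in $[-1,1]$, apply the rule to their signs, counting zero as positive. The resulting mechanism does not depend on $\mu$. It satisfies (2.1) and (C1), and has feedback at most $q^6/\sqrt n$.

Condition on a nonexceptional $\boldsymbol S$, and give the labels to the statistician. Under either sign the cubes are independent. The two laws of the data are thus at total variation distance at most $(CKq^{-1/2-3\tau})^{1/2}=O(q^{-\tau/4})$. No guess of the sign is correct with probability above $1/2+o(1)$.

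Let $U_j$ be the statistic of the lemma in $D_j$, and let $V=\sqrt n\int\mu_0+cK^{-1/2}\sum_jU_j$. Then
$$V-\sqrt n\,\theta=cK^{-1/2}\sum_j(U_j-h_j).$$
Given the sign, this has variance at most $2c^2$. Its mean has that sign, and has size at least $c\sqrt Kq^{-1/4-\tau}\ge2c'q^{\tau/4}$ for a constant $c'>0$. So, outside an event of probability $o(1)$, the sign of $V-\sqrt nT_n$ is a correct guess whenever $\sqrt n|T_n-\theta|\le c'q^{\tau/4}$. Averaging over the prior, we conclude that
$$P\big(\sqrt n|T_n-\theta|>c'q^{\gamma/32}\big)\ge\tfrac12-o(1)\quad\text{as }q\to\infty, \tag{4.3}$$
uniformly in $n\ge q^{20}$, $T_n$ and $\mu_0$.

For the second statement, take $D_0=[0,1]^k$, $\mu_0=0$ and $q=\lfloor n^{1/(20+2\beta)}\rfloor$. The derivatives of $f$ up to order $\beta$ are $O(q^{5/2+\beta}/\sqrt n)=o(1)$. Also $c'q^{\gamma/32}\ge n^\kappa$ for large $n$, so (4.3) gives the result.

For the first, choose disjoint cubes $D_0^{(l)}$, $l\ge1$, and use $\gamma=1/(l+1)$ on the $l$th. Choose $q_l$ so large that the threshold in (4.3) exceeds $l$ and the probability is at least $1/3$. Then choose $n_l>n_{l-1}$ such that

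- $n_l\ge q_l^{20}$ and $\sqrt{n_l}\,\varepsilon_{n_l}\ge q_l^6$;
- every possible perturbation $f_l$ and its derivatives up to order $l$ are bounded by $2^{-l}$.

This is possible because $\sqrt n\,\varepsilon_n$ is unbounded. Use the $l$th mechanism at sample size $n_l$, and reveal everything at all other sample sizes.

Draw the $f_l$ independently and put $\mu=\sum_lf_l$, which is infinitely differentiable. At $n_l$, apply (4.3) conditionally on $\mu_0=\sum_{l'\ne l}f_{l'}$. The reverse Fatou lemma gives
$$E\Big\{\limsup_{l\to\infty}P\big(\sqrt{n_l}\,|T_{n_l}-\theta|>l\ \big|\ \mu\big)\Big\}\ge\tfrac13 .$$
The limit superior is therefore positive for some fixed $\mu$. ∎

## 5. Concluding Remarks

With i.i.d. full data, an efficient score calculation made for independent missingness carries over to any MAR mechanism on the data matrix, once the mechanism is replaced by its average. Attainability does not carry over. In the example of Section 4, a known mechanism can cost no information in the limit and still rule out root-$n$ estimation.

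Three limits of these results should be noted. Theorem 3.1, like the theorem it extends, leaves an operator equation to be solved. The threshold $\varepsilon_n=O(n^{-1/2})$ is established for a mean in a two-phase design, and not for general regression models or patterns. Finally, the exponent $\kappa$ in Theorem 4.2 shows that the loss is polynomial at every finite smoothness, but we do not claim that it is sharp.

## Appendix. Proof of Lemma 4.1

In this appendix $\pi$ is the usual constant. Limits are taken as $q\to\infty$, uniformly over the admissible $\delta$ and $a_i$. Put
$$\omega=(\tfrac12\log q)^{1/2},\qquad L=2\pi q^2/\omega,\qquad t_0=1,\quad t_1=1+4\tau,\quad t_2=1+3\tau .$$
For large $q$ we have $L\le q^2$. Let $G_\pm$ have density $(1\mp\sin\omega h)/(2L)$ on $[-L,L]$, an interval consisting of whole periods.

Write $\mathbf H_sf(z)=Ef(z+\sqrt sZ)$, with $Z$ standard normal. This operator multiplies $\cos j\omega z$ and $\sin j\omega z$ by $q^{-j^2s/4}$.

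We use Lindeberg's replacement argument in the following form. Let $\xi_i$ be independent and bounded by $2\delta$. Suppose their sum has mean $z_1$ and variance $v\le2$, and let $|z_1-z_0|\le1$ and $s\le2$. If the first three derivatives of $f$ are bounded by $A\{1+(z-z_0)^2\}$, then
$$\Big|Ef\Big(\sum_i\xi_i\Big)-\mathbf H_sf(z_0)\Big|\le CA\,(\delta+|z_1-z_0|+|v-s|). \tag{A.1}$$
Indeed, replacing the centered summands one at a time by normal variables costs $O(A\delta)$, because their third absolute moments sum to $O(\delta)$. Changing the normal mean and variance gives the other two terms.

**The rule.** Let $w$ be the Fejér kernel plus a small constant:
$$w(z)=\frac1q+\frac{\sin^2(qz/2)}{q\sin^2(z/2)}=1+\frac1q+2\sum_{j=1}^{q-1}\Big(1-\frac jq\Big)\cos jz .$$
Then $w\ge1/q$, $|w^{(j)}|\le2q^{j+1}$, and
$$w(z)\sin^2z\le5/q. \tag{A.2}$$
With $\zeta=(1+1/q)(1+q^{-\tau/4})+q^{-3\tau}$, which exceeds one and tends to one, define
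$$w_1(z)=\frac{w(\omega z)}\zeta,\qquad w_2(z)=\frac{q^{-\tau/4}w(\omega z+\pi)}\zeta,\qquad w_0=1-\mathbf H_{4\tau}w_1-\mathbf H_{3\tau}w_2 .$$
These functions and their first three derivatives are bounded by $q^5$.

The coefficients of $\cos\omega z$ in $\mathbf H_{4\tau}w_1$ and $\mathbf H_{3\tau}w_2$ are $2(1-1/q)q^{-\tau}/\zeta$ and its negative, so $w_0$ has no such term. The constant term of $w_0$ is $q^{-3\tau}/\zeta$. Its other coefficients have absolute sum at most
$$2\sum_{j\ge2}\big(q^{-\tau j^2}+q^{-\tau/4-3\tau j^2/4}\big)=o(q^{-3\tau}).$$
Thus $w_0=\{1+o(1)\}q^{-3\tau}$ uniformly.

For $\nu=0,1,2$, let $b_\nu(\boldsymbol r)$ be the product Bernoulli$(1/t_\nu)$ mass function. In particular, $b_0$ is concentrated on the complete pattern. Let $U_\nu(\boldsymbol r,\boldsymbol y)=t_\nu\sum_ir_ia_iy_i$. Given $\boldsymbol y$, choose $(\nu,\boldsymbol r)$ with probability
$$p_\nu(\boldsymbol r,\boldsymbol y)=b_\nu(\boldsymbol r)\,w_\nu\{U_\nu(\boldsymbol r,\boldsymbol y)\}\quad(\nu=1,2),\qquad p_0(\boldsymbol r,\boldsymbol y)=b_0(\boldsymbol r)W(\boldsymbol y),$$
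where $W(\boldsymbol y)=1-\sum_{\boldsymbol r}(p_1+p_2)(\boldsymbol r,\boldsymbol y)$. The statistic is $U=U_\nu(\boldsymbol R,\boldsymbol Y)$.

We must check that $W\ge0$. For fixed $\boldsymbol y$ and $\boldsymbol r\sim b_\nu$, the variable $U_\nu$ has mean $\sum_ia_iy_i$ and variance $(t_\nu-1)\sum_ia_i^2$. By (A.1), for every $\boldsymbol y\in\{-1,1\}^M$,
$$W(\boldsymbol y)=w_0\Big(\sum_ia_iy_i\Big)+O(q^5\delta)=\{1+o(1)\}q^{-3\tau}. \tag{A.3}$$
So the rule is well defined.

**Assertion 1.** The probabilities $p_1$ and $p_2$ involve only revealed outcomes, and $p_0$ vanishes unless all outcomes are revealed.

For $\nu=1,2$ we have $|(\log w_\nu)'|\le2\omega q^3$. Changing one $r_i$ or one $y_i$ moves $U_\nu$ by at most $3\delta$, and so moves $\log w_\nu(U_\nu)$ by at most $6\omega q^3\delta=o(1)$.

Switching $r_i$ from 0 to 1 multiplies $b_\nu$ by $1/(t_\nu-1)\ge2/\gamma$. It therefore multiplies $p_\nu$ by at least $1/\gamma$. Since $p_0=0$ when $r_i=0$, condition (C1) follows.

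Changing $y_i$ moves $W$ by $O(\omega q^3\delta)$, because $\sum_{\boldsymbol r}(p_1+p_2)\le1$. By (A.3), it moves $\log W$ by $O(\omega q^{3+3\tau}\delta)$. Each nonzero $p_\nu$ thus changes by at most $q^4\delta$ on the log scale, which gives (C2).

**Assertion 2.** Fix $h$, and let $\boldsymbol r\sim b_\nu$ be independent of $\boldsymbol Y$. Then $U_\nu$ has mean $h+O(L\delta)$ and variance $t_\nu+O(\delta+L^2\delta^2)$. Apply (A.1) to $(z-h)^jw_\nu(z)$, using (A.3) for $\nu=0$. Since $q^5L\delta\le1/q$, we obtain for $j=1,2$
$$E\{(U-h)^j\mid h\}=\sum_{\nu=0}^2E\{(\sqrt{t_\nu}Z)^jw_\nu(h+\sqrt{t_\nu}Z)\}+O(1/q). \tag{A.4}$$

Write $f_\nu=\mathbf H_{t_\nu}w_\nu$. For $j=1$, normal integration by parts shows that the sum in (A.4) is $\sum_\nu t_\nu f_\nu'(h)$. This is a sine polynomial in $\omega h$. The coefficients of $\cos\omega h$ in $f_0,f_1,f_2$ are $0,B,-B$, where
$$B=2(1-1/q)q^{-1/4-\tau}/\zeta.$$
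The coefficient of $\sin\omega h$ in the sum is therefore $-\omega(t_1-t_2)B=-\omega\tau B$. Orthogonality over whole periods gives
$$E_\pm(U-h)=\pm\tfrac12\omega\tau B+O(1/q).$$
As $\omega\to\infty$, the first inequality follows.

For $j=2$, the sum is $\sum_\nu\{t_\nu f_\nu(h)+t_\nu^2f_\nu''(h)\}$. The constant terms of the $f_\nu$ are positive and add to one. All other terms contribute $O(\omega^2q^{-1/4})$. Since $t_\nu\le3/2$, the second inequality follows.

**Assertion 3.** Let $\bar E$ denote expectation when $h$ is uniform on $[-L,L]$, which is the average of $G_+$ and $G_-$. Put $u=\bar E(\sin\omega h\mid\nu,\boldsymbol O)$. The two laws of the data have densities $1\mp u$ with respect to their average. Their squared Hellinger distance is thus
$$\bar E\big(\sqrt{1+u}-\sqrt{1-u}\big)^2\le2\bar Eu^2 .$$

By assertion 1, the rule cancels from the posterior density of $h$. That density is proportional on $[-L,L]$ to
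$$\prod_i(1+hR_ia_iY_i)=\exp\Big\{\frac{hU-h^2/2}{t_\nu}+\varrho(h)\Big\},$$
where
$$|\varrho(h)|\le\Xi\equiv L^2\Big|\sum_iR_ia_i^2-\frac1{t_\nu}\Big|+CL^3\delta .$$
Under $b_\nu$, the mean square of $\sum_ir_ia_i^2-1/t_\nu$ is $O(\delta^2)$. As $p_\nu\le2q\,b_\nu$, we get $\bar E\,\Xi^2\le CqL^6\delta^2\le Cq^{-3}$.

The posterior is within total variation distance $2\Xi$ of $N(U,t_\nu)$ conditioned on $[-L,L]$. If $|U|\le L-\sqrt L$, this conditioning removes mass at most $2/L$, by Chebyshev's inequality. On that event,
$$|u-q^{-t_\nu/4}\sin\omega U|\le C(\Xi+1/L).$$
The complementary event requires $|h|>L-2\sqrt L$ or $|U-h|>\sqrt L$. By assertion 2, it has probability $O(L^{-1/2})$. Since $|u|\le1$ and $t_\nu\ge1$,
$$\bar Eu^2\le Cq^{-1/2}\,\bar E\sin^2\omega U+CL^{-1/2}+Cq^{-3}.$$

Finally, (A.2) and (A.3) give
$$\bar E\sin^2\omega U\le\sup_{\boldsymbol y}W(\boldsymbol y)+\sum_{\nu=1}^2\sup_zw_\nu(z)\sin^2\omega z\le2q^{-3\tau}+10/q .$$
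Because $L^{-1/2}=O(\omega^{1/2}/q)$ and $1/2+3\tau<7/8$, we conclude that $\bar Eu^2\le Cq^{-1/2-3\tau}$. ∎
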